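# Uniformity and Monotonicity of Strong Underrelaxation in Kaczmarz's Method

Claude

*Autonomous unpublished manuscript*

**Summary.** We compare $k$ cycles of Kaczmarz's method, with $m$ normalized equations and relaxation parameter $0<\lambda\le1$, to the least squares gradient flow at time $k\lambda$. The $j$-th singular value of the suitably scaled difference of the two solution operators is at most $C\lambda m/j$. Here $C$ is an absolute constant, the same for every system, every fixed ordering and every $k$, and the bound is sharp up to this constant. Thus, with $n$ unknowns, the method follows the flow in most directions once $\lambda m/n$ is small. For uncorrelated noise of equal variance, we also show that the covariance of the limit cycle is nondecreasing in $\lambda$ on the whole interval $(0,2)$. For full column rank we bound the resulting loss of statistical efficiency, with best possible constants when $m=2n$. The uniform estimate and the monotonicity are proved for a block-Kaczmarz method.

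*Subject Classifications:* AMS: 65F10, 65F22, 15A42, 62J05

## 1. Introduction

Consider a possibly inconsistent system

$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\tag{1.1}$$

whose rows are grouped into blocks $A_1,\dots,A_M$, with corresponding data $b_1,\dots,b_M$. The block-Kaczmarz method starts from some $x^0\in\mathbb R^n$ and computes

$$x^{\nu+1}=x^\nu+\lambda A_i^T(b_i-A_ix^\nu),\qquad i=\nu\bmod M+1.\tag{1.2}$$

When each block is a single row of length one, this is the method of Kaczmarz [11] with relaxation. We call this the *classical case*. Put $\lambda_0=2/\max_i\|A_i\|^2$. For $0<\lambda<\lambda_0$ each subsequence $\{x^{kM+i}\}_{k\ge0}$ converges; see Tanabe [18] and Eggermont et al. [5]. The limits form the *limit cycle*.

In image reconstruction from noisy data, small values of $\lambda$ give markedly better images than $\lambda=1$; see Herman [10, Chap. 11] and, more recently, van Lith et al. [13]. Seeking an explanation, Censor, Eggermont and Gordon [4] proved that, as $\lambda\to0$, the limit cycle shrinks to the least squares solution

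$$x_{LS}=A^\dagger b+(I-A^\dagger A)x^0 .$$

Their theorem fixes the system, lets $k\to\infty$, and only then lets $\lambda\to0$. It leaves three questions open. How small must $\lambda$ be for a large, ill-conditioned system? What happens after finitely many cycles? Does every reduction of $\lambda$ help?

Later work gives partial answers. Natterer [15, Chap. V] obtains an $O(\lambda)$ error for a fixed system and analyses the effect of $\lambda$ for the Radon transform. Elfving et al. [6] bound the propagated noise, and Kindermann and Leitão [12] prove rates under source conditions. Hansen and Hochstenbach [8] study the early iterations and the noise through the eigenvalues of the iteration matrix. Rates for consistent systems are given by Oswald and Zhou [16] and by Yu and Diakonikolas [19]. For randomly reshuffled blocks, Lok et al. [14] show that the mean iterate agrees with gradient descent to first order in $\lambda$.

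Expansions in $\lambda$ treat a whole cycle as one small step, and so require $\lambda\|A\|^2$ to be small. In tomography $\|A\|^2$ grows with the resolution, so this condition fails for any fixed $\lambda$ on a fine grid.

We show that the condition can be dropped if a controlled number of directions is excepted. We compare the iterates with the gradient flow

$$u'(t)=A^T(b-Au(t)),\qquad u(0)=x^0.\tag{1.3}$$

This is Showalter's regularization method [17]. It does not depend on the ordering, and it tends to $x_{LS}$. In the classical case our results are as follows.

1. For $\lambda\le1$ and $\varepsilon\le1$, the iterate $x^{kM}$ agrees with $u(k\lambda)$ to accuracy $\varepsilon$, in the natural scaling, in all but $C\lambda m/\varepsilon$ directions. This holds for every matrix, every fixed ordering and every $k$ (Theorem 1). The count cannot be improved, apart from $C$ (Proposition 1).
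2. For uncorrelated noise of equal variance, reducing $\lambda\in(0,2)$ never increases the variance of any linear functional of the limit cycle (Theorem 2).
3. For such noise and full column rank, the determinant of the covariance of the limit exceeds that of $x_{LS}$ by a factor of at most $(1-\lambda/2)^{-m}$. Theorem 3 gives a sharp form of this bound.

To our knowledge these statements are new. Their starting point is a classical fact, Matsaev's weak-type inequality for triangular truncation [7]. The main difficulty is to carry that inequality through arbitrarily many cycles with no loss depending on $k$, on the dimensions or on the conditioning.

Section 2 contains the matrix representation of a cycle and Matsaev's inequality. The uniform estimate is proved in Sect. 3, and the results on the limit cycle in Sect. 4. Section 5 interprets them for image reconstruction.

Our notation is as follows. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Moore–Penrose inverse, range and nullspace of $A$ are $A^\dagger$, $\mathscr R(A)$ and $\mathscr N(A)$. We write $\operatorname{col}(F_l)$ for the matrices $F_l$ stacked vertically. Symmetric matrices are ordered by positive semidefiniteness. The singular values of $F$ are $s_1(F)\ge s_2(F)\ge\cdots$, continued by zeros. They satisfy [2, Chap. III]

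$$s_{i+j-1}(E+F)\le s_i(E)+s_j(F),\qquad s_{i+j-1}(EF)\le s_i(E)s_j(F).\tag{1.4}$$

The letter $C$ denotes an absolute constant, not always the same one.

## 2. Matrix Representation of a Cycle and a Bound for Its Triangular Part

Write

$$H=A^TA,\qquad G=AA^T=L+D+L^T,\qquad K=\tfrac12(L-L^T),$$

where $D$ is block diagonal with blocks $A_iA_i^T$, and $L$ is strictly lower block triangular.

The first part of the next lemma is the familiar relation between Kaczmarz's method and SOR [3]. The second is an energy inequality of a kind well known for the LMS filter [9].

**Lemma 1.** *Let one cycle of (1.2) lead from $x^0$ to $x^M$, and let $p\in\mathbb R^m$ have blocks $p_i=b_i-A_ix^{i-1}$. Then*

$$(I+\lambda L)p=b-Ax^0,\qquad x^M=x^0+\lambda A^Tp.\tag{2.1}$$

*If $0<\lambda\le\lambda_0/2$, then*

$$\|x^M\|^2+\lambda\|b-p\|^2\le\|x^0\|^2+\lambda\|b\|^2.\tag{2.2}$$

*Proof.* We have $x^i=x^0+\lambda\sum_{l\le i}A_l^Tp_l$, which gives (2.1). If $\lambda\|A_i\|^2\le1$, then

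$$\|x^i\|^2-\|x^{i-1}\|^2\le2\lambda(b_i-p_i)^Tp_i+\lambda\|p_i\|^2=\lambda\|b_i\|^2-\lambda\|b_i-p_i\|^2 .$$

Summing over $i$ gives (2.2). □

A cycle is therefore the map $x\mapsto Qx+Rb$, where

$$R=\lambda A^T(I+\lambda L)^{-1},\qquad Q=I-RA=(I-\lambda A_M^TA_M)\cdots(I-\lambda A_1^TA_1).$$

The iterates and the flow are given by

$$x^{kM}=Q^kx^0+B_kb,\qquad B_k=\sum_{l<k}Q^lR,\tag{2.3}$$

$$u(t)=e^{-tH}x^0+B(t)b,\qquad B(t)=\int_0^te^{-sH}A^T\,ds.\tag{2.4}$$

For $\lambda\le\lambda_0/2$, inequality (2.2) yields $\|Q\|\le1$ and $\|B_k\|\le\sqrt{k\lambda}$. Also $\|B(t)\|\le\sqrt t$, because $(1-e^{-s})^2\le s$ for $s\ge0$.

To measure all singular values at once, we define

$$\Psi(F)=\log\det(I+F^TF)=\sum_j\log\bigl(1+s_j(F)^2\bigr),\qquad |F|_w=\sup_{\gamma>0}\frac{\Psi(\gamma F)}{\gamma}.$$

Both quantities are increasing functions of the singular values. Hence they are unchanged by transposition, and $|UFV|_w\le\|U\|\,|F|_w\|V\|$.

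**Lemma 2.**

(i) *For all $j$, we have $(\log2)\,j\,s_j(F)\le|F|_w\le\|F\|_1$.*

(ii) *If $\|Fz\|^2\le\sum_l\|F_lz\|^2<\infty$ for all $z$, then $\Psi(F)\le\sum_l\Psi(F_l)$ and $|F|_w\le\sum_l|F_l|_w$. In particular, $|E+F|_w\le\sqrt2\,(|E|_w+|F|_w)$.*

(iii) *For matrices $F_1,\dots,F_r$ with equally many columns,*

$$\frac1r\sum_{l=1}^r\Psi(\sqrt r\,F_l)\le\Psi(\operatorname{col}(F_l)).$$

*Proof.* For (i), take $\gamma=1/s_j(F)$ on the left, and use $\log(1+s^2)\le s$ on the right.

For positive semidefinite $S$ and $T$,

$$\det(I+S+T)=\det(I+S)\det\bigl(I+T^{1/2}(I+S)^{-1}T^{1/2}\bigr)\le\det(I+S)\det(I+T).$$

Together with the monotonicity and continuity of the determinant, this gives (ii). Part (iii) is the concavity of $\log\det$. □

The next lemma is a matrix form of Matsaev's theorem; cf. Gohberg and Krein [7]. We include a short proof.

**Lemma 3.** $|L|_w\le3\|A\|_F^2$.

*Proof.* Fix $\gamma>0$. For $s\ge0$ the matrix $I+\gamma K+sG$ has positive definite symmetric part, and so does its inverse. Thus

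$$\frac d{ds}\log\det(I+\gamma K+sG)=\operatorname{tr}\bigl((I+\gamma K+sG)^{-1}G\bigr)\ge0.$$

At $s=\gamma/2$ the matrix equals $I+\gamma D/2+\gamma L$, which is block triangular. Since $K$ is skew-symmetric,

$$\Psi(\gamma K)=2\log\det(I+\gamma K)\le2\log\det(I+\gamma D/2)\le\gamma\|A\|_F^2.$$

So $|K|_w\le\|A\|_F^2$. Finally, $L=K+\frac12(G-D)$ and $\|\frac12(G-D)\|_1\le\|A\|_F^2$. The claim follows from Lemma 2. □

## 3. The Effect of Strong Underrelaxation after Any Number of Cycles

With $t=k\lambda$, put

$$X_k=Q^k-e^{-tH},\qquad Y_k=B_k-B(t),$$

so that $x^{kM}-u(t)=X_kx^0+Y_kb$. For $k\ge1$ we combine these into the $n\times(n+m)$ matrix

$$Z_k=(X_k,\ t^{-1/2}Y_k).$$

The factor $t^{-1/2}$ matches the bound $\sqrt t$ on the noise amplification of both methods. Our main result is the following.

**Theorem 1.** *Let $0<\lambda\le\lambda_0/2$ and $\rho=\lambda\|A\|_F^2$. There is an absolute constant $C$ such that, for all $k\ge1$ and $j\ge1$,*

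$$s_j(Z_k)\le C\,\frac\rho j,\tag{3.1}$$

$$s_j\bigl((I+tH)^{1/2}Z_k\bigr)\le C\,\frac\rho j\Bigl(1+\frac\rho j\Bigr).\tag{3.2}$$

In the classical case $\rho=\lambda m$. The weight in (3.2) turns the estimate into one of relative error; see Corollary 1. Taking $j=1$ and $k\to\infty$ in (3.2) gives $\|A(B_\infty-A^\dagger)\|\le C\rho(1+\rho)$ for $B_\infty=\lim B_k$, which recovers the theorem of [4].

The proof takes four lemmas. We first show that the difference of the two methods is itself a Kaczmarz iteration, driven by a sequence that depends analytically on time. This controls $Y_k$, and it controls $X_k$ on smoothed vectors. We then remove the smoothing, and finally insert the weight.

Replacing $(A,b)$ by $(\sqrt\lambda A,\sqrt\lambda b)$ and $\lambda$ by $1$ changes none of $Z_k$, $tH$ and $\rho$. **Throughout the proof we therefore assume**

$$\lambda=1,\qquad t=k,\qquad\|A_i\|\le1,\qquad\rho=\operatorname{tr}G.$$

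Let $\Phi=\int_0^1e^{-sG}ds$. The flow satisfies

$$u(l+1)=u(l)+A^T\Phi\,(b-Au(l)),\qquad b-Au(l)=e^{-lG}(b-Ax^0).$$

Define $\Delta=I-(I+L)\Phi$. Since $0\le\Phi\le I$ and $I-\Phi\le G/2$, Lemmas 2 and 3 give

$$|\Delta|_w\le5\rho.\tag{3.3}$$

By (2.1), the differences $d_l=x^{lM}-u(l)$ satisfy $d_0=0$ and

$$d_{l+1}=d_l+A^T(I+L)^{-1}(w_l-Ad_l),\qquad w_l=\Delta e^{-lG}(b-Ax^0).\tag{3.4}$$

This is a cycle of (1.2) with right-hand side $w_l$. Put $f_l=w_l-(I+L)^{-1}(w_l-Ad_l)$. By (2.2) and the definition of $f_l$,

$$\|d_{l+1}\|^2+\|f_l\|^2\le\|d_l\|^2+\|w_l\|^2,\qquad Ad_l=(I+L)f_l-Lw_l.\tag{3.5}$$

In particular,

$$\max_{l\le k}\|d_l\|^2\le\sum_{l<k}\|w_l\|^2.\tag{3.6}$$

Stacking $r$ matrices can multiply $|\cdot|_w$ by $r$. For the matrices in (3.4), the factor is only of order $\sqrt r$.

**Lemma 4.** *Let $a>0$, $\kappa>1$ and $t_1,\dots,t_r\in[a,\kappa a]$. Then*

$$|\operatorname{col}(\Delta e^{-t_lG})|_w\le2\kappa^{3/2}\sqrt r\,|\Delta|_w .$$

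*Proof.* For $p=0,1,\dots$ the matrices $V_p=(\kappa aG)^pe^{-\kappa aG}/p!$ have norm at most one, and

$$e^{-t_lG}=\sum_{p\ge0}\Bigl(1-\frac{t_l}{\kappa a}\Bigr)^pV_p .$$

With $\beta=1-1/\kappa$, the Cauchy–Schwarz inequality gives

$$\sum_l\|\Delta e^{-t_lG}z\|^2\le r\Bigl(\sum_p\beta^p\|\Delta V_pz\|\Bigr)^2\le r\kappa\sum_p\beta^p\|\Delta V_pz\|^2.$$

Now apply Lemma 2(ii), and note that $\sum_p\beta^{p/2}\le2\kappa$. □

**Lemma 5.** *Let $k\ge1$ and $P=e^{-kH/128}$. For $0\le l\le k$,*

$$|Y_l|_w\le C\sqrt k\,\rho,\qquad|X_lP|_w\le C\rho,\qquad|PX_l|_w\le C\rho.$$

*Proof.* With $x^0=0$, (3.6) gives $\|Y_lb\|^2\le\sum_{h<k}\|\Delta e^{-hG}b\|^2$. Split the indices $h$ into $\{0\}$ and the ranges $2^p\le h<2^{p+1}$. Lemma 2(ii), Lemma 4 with $\kappa=2$, and (3.3) yield

$$|Y_l|_w\le C\rho\Bigl(1+\sum_{2^p<k}2^{p/2}\Bigr)\le C\sqrt k\,\rho .$$

Next take $b=0$ and $x^0=Px$. Then $d_l=X_lPx$ and

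$$w_h=-\Delta e^{-(h+k/256)G}\,AP^{1/2}x,\qquad\|AP^{1/2}\|\le Ck^{-1/2}.$$

The second bound now follows from (3.6) and Lemma 4, with $\kappa=257$ and $r=k$.

Reversing the order of the blocks replaces $Q$ by $Q^T$ and leaves $H$ and $\rho$ unchanged. Hence $|X_l^TP|_w\le C\rho$, which is the third bound. □

Applied directly to $X_k$, the dyadic splitting would lose a factor $\log k$. The next lemma avoids this loss. The idea is that the second half of the iteration damps most of the error made in the first half, except for a smooth part that Lemma 5 already controls.

**Lemma 6.** *For all $k\ge0$, we have $|X_k|_w\le C\rho$.*

*Proof.* Since $\|X_k\|\le2$, the number $S=\sup_k|X_k|_w$ is finite. We have $X_0=0$. Telescoping the product for $Q$ gives $\|I-Q\|_1\le\rho$, and also $\|I-e^{-H}\|_1\le\rho$. So $|X_1|_w\le2\rho$.

Let $k\ge2$, $a=\lfloor k/2\rfloor$ and $r=k-a\ge k/2$, and let $P$ be as in Lemma 5. For $0\le l\le r$ put

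$$E_l=Q^lX_a=X_{l+a}-X_le^{-aH},\qquad T_l=(I+L)^{-1}AE_l.$$

Since $a\ge k/128$, Lemma 5 gives

$$|X_le^{-aH}|_w\le C\rho,\qquad|PE_l|_w\le C\rho.\tag{3.7}$$

From (2.2) with $b=0$ we obtain, for all $x$,

$$\|E_rx\|\le\|E_lx\|,\qquad\sum_{l<r}\|T_lx\|^2\le\|X_ax\|^2.\tag{3.8}$$

By Lemmas 2(i) and 3, at most $C\rho$ singular values of $L$ exceed one. Hence $L=L'+L''$ with $\|L'\|\le1$ and $\operatorname{rank}L''\le C\rho$.

Fix $l<r$, and let $\Pi$ be the orthogonal projector onto $\mathscr N(L''T_l)$. For $x$ in this subspace,

$$\|AE_lx\|=\|(I+L')T_lx\|\le2\|T_lx\|.$$

Since $I\le P^2+kH/64$, it follows that for such $x$

$$\|E_rx\|^2\le\|E_lx\|^2\le\|PE_lx\|^2+\frac r8\|T_lx\|^2.\tag{3.9}$$

The matrix $E_r(I-\Pi)$ has rank at most $C\rho$ and norm at most $2$, so its trace norm is at most $C\rho$. We apply Lemma 2(ii), first to the transposes and then to (3.9). With (3.7), this gives for every $\gamma>0$

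$$\Psi(\gamma E_r)\le\Psi(\gamma E_r(I-\Pi))+\Psi(\gamma E_r\Pi)\le C\gamma\rho+\Psi\bigl(\gamma\sqrt{r/8}\,T_l\bigr).$$

The left side does not depend on $l$. Averaging over $l<r$, and using Lemma 2(iii) and (3.8), we find

$$\Psi(\gamma E_r)\le C\gamma\rho+\Psi(\gamma X_a/\sqrt8)\le\gamma\,(C\rho+S/\sqrt8).$$

Finally, $X_k=E_r+X_re^{-aH}$. By Lemma 2(ii) and (3.7),

$$|X_k|_w\le C\rho+S/2.$$

Taking the supremum over $k$ gives $S\le2C\rho$. □

Fix $k\ge1$ and write $\hat Z_l=(X_l,\ k^{-1/2}Y_l)$, so that $\hat Z_k=Z_k$. Lemmas 5 and 6, with Lemma 2(ii) applied to the transposes, give

$$|\hat Z_l|_w\le C\rho,\qquad0\le l\le k.\tag{3.10}$$

It remains to estimate $AZ_k$. The energy inequality controls residuals only on average over the cycles. We therefore select one good cycle and transfer its bound to the last.

**Lemma 7.** *For all $j\ge1$, we have $s_{5j-4}(\sqrt k\,AZ_k)\le C(\rho/j)(1+\rho/j)$.*

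*Proof.* For $z=(x,y)\in\mathbb R^{n+m}$, take $x^0=x$ and $b=k^{-1/2}y$. Then $d_l=\hat Z_lz$. Define matrices $W_l$ and $F_l$ by $w_l=W_lz$ and $f_l=F_lz$.

Let $a=\lceil k/2\rceil$, and let $l$ range over the $r\ge k/2$ integers in $[a,k]$. We have

$$W_l=\Delta e^{-(l-k/4)G}\cdot e^{-kG/4}(-A,\ k^{-1/2}I),$$

and the last factor has norm at most $\sqrt{2/k}$. By (3.3) and Lemma 4 with $\kappa=3$,

$$s_j(\sqrt k\,W_l)\le C\rho/j,\qquad|\operatorname{col}(W_l)|_w\le C\rho.$$

Summing (3.5) over $l$ gives

$$\sum_l\|F_lz\|^2\le\|\hat Z_az\|^2+\sum_l\|W_lz\|^2.$$

With (3.10), this shows that $|\operatorname{col}(F_l)|_w\le C_1\rho$ for an absolute constant $C_1$.

Set $\gamma=j\log2/(C_1\rho)$. By Lemma 2(iii), some $l\in[a,k]$ satisfies $\Psi(\gamma\sqrt rF_l)\le j\log2$. For this $l$ we have $s_j(\gamma\sqrt rF_l)\le1$, and so $s_j(\sqrt kF_l)\le C\rho/j$.

By (3.5), $A\hat Z_l=(I+L)F_l-LW_l$. Since $s_j(L)\le C\rho/j$, the inequalities (1.4) yield

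$$s_{4j-3}(\sqrt k\,A\hat Z_l)\le C\,\frac\rho j\Bigl(1+\frac\rho j\Bigr).\tag{3.11}$$

From (2.3) and (2.4), $B_k=B_l+Q^lB_{k-l}$ and $B(k)=B(l)+e^{-lH}B(k-l)$. Therefore

$$Z_k=\hat Z_l\begin{pmatrix}Q^{k-l}&k^{-1/2}B_{k-l}\\0&I\end{pmatrix}+e^{-lH}\hat Z_{k-l}.$$

The block matrix has norm at most $2$. Also $\|\sqrt k\,Ae^{-lH}\|\le1$, because $l\ge k/2$. Multiply the identity by $\sqrt k\,A$ and use (3.10), (3.11) and (1.4). □

*Proof of Theorem 1.* Estimate (3.1) follows from (3.10) and Lemma 2(i). The matrix $(I+kH)^{1/2}Z_k$ has the same singular values as $\operatorname{col}(Z_k,\sqrt k\,AZ_k)$. By (3.1), Lemma 7 and (1.4), its singular value of index $6i-5$ is at most $C(\rho/i)(1+\rho/i)$. Taking $i=\lceil j/6\rceil$ gives (3.2). □

We now drop the normalization $\lambda=1$. Since $\|Z_k\|\le3$, the right side of (3.1) may be replaced by $C\min(1,\rho/j)$. In this form the estimate is sharp, and no other symmetric matrix in place of $e^{-tH}$ would do better.

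**Proposition 1.** *Let $0<\lambda\le1$, let $j\ge1$, and let $m$ be a positive multiple of $2j$. There are a classical system with $m$ rows and $2j$ unknowns, and an integer $k\ge1$, such that every symmetric matrix $S$ satisfies*

$$s_j(Q^k-S)\ge\frac1{200}\min\Bigl(1,\frac{\lambda m}j\Bigr).$$

*Proof.* Put $h=m/(2j)$. In the plane, take $h$ copies of a unit row, followed by $h$ copies of a unit row at angle $\pi/4$ to it. If $P_1,P_2$ are the orthogonal projectors onto these rows, the iteration matrix is

$$Q_0=(I-\omega P_2)(I-\omega P_1),\qquad\omega=1-(1-\lambda)^h\ge(1-e^{-1})\min(1,\lambda h).$$

Both singular values of $Q_0-Q_0^T$ equal $\omega^2/2$. The two factors of $Q_0$ are positive semidefinite with least eigenvalue $1-\omega$. So the eigenvalues $q_1,q_2$ of $Q_0$ are real and at least $(1-\omega)^2$. By the Cayley–Hamilton theorem,

$$Q_0^k-(Q_0^k)^T=\Bigl(\sum_{l<k}q_1^lq_2^{k-1-l}\Bigr)(Q_0-Q_0^T).$$

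For $k=\lfloor1/\omega\rfloor$, the sum is at least $ke^{-2}\ge1/(2e^2\omega)$.

Now take the direct sum of $j$ such systems, and put $F=Q^k-S$. Then

$$2s_j(F)\ge s_{2j-1}(F-F^T)\ge\omega/(4e^2),$$

which implies the claim. □

Theorem 1 has the following consequence for reconstruction from noisy data.

**Corollary 1.** *Let $0<\lambda\le\lambda_0/2$, $k\ge1$, $t=k\lambda$ and $b=A\bar x+e$. Suppose that $\bar x-x^0$ and $e$ are uncorrelated random vectors with mean zero and covariances $\tau^2I$ and $\sigma^2I$, where $\tau,\sigma>0$. Then*

$$\mathbb E\|x^{kM}-u(t)\|^2\le C\rho\max(\tau^2,\sigma^2t).\tag{3.12}$$

*For $0<\varepsilon\le1$ there is a subspace $\mathscr V\subseteq\mathbb R^n$ of codimension at most $C\rho/\varepsilon$ such that, for $v\in\mathscr V$,*

$$\mathbb E\,|v^T(x^{kM}-u(t))|^2\le\varepsilon^2\max(\tau^2,\sigma^2t)\,v^T(I+tH)^{-1}v.\tag{3.13}$$

*If $t=\tau^2/\sigma^2$ and $v\in\mathscr V$, then the root mean square error of $v^Tx^{kM}$ as an estimate of $v^T\bar x$ is at most $\sqrt5/2+\varepsilon$ times that of the best estimate affine in $b$.*

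*Proof.* We have $x^{kM}-u(t)=X_k(x^0-\bar x)+Y_ke$. Its covariance is at most $\max(\tau^2,\sigma^2t)Z_kZ_k^T$. By (3.1),

$$\|Z_k\|_F^2\le C\sum_j\min(1,\rho^2/j^2)\le C\rho,$$

which proves (3.12).

By (3.2), at most $C\rho/\varepsilon$ singular values of $(I+tH)^{1/2}Z_k$ exceed $\varepsilon$. Hence $\|Z_k^T(I+tH)^{1/2}w\|\le\varepsilon\|w\|$ on a subspace of at most that codimension. Its image $\mathscr V$ under $(I+tH)^{1/2}$ satisfies (3.13).

For $t=\tau^2/\sigma^2$, the best affine estimate has error covariance $\tau^2(I+tH)^{-1}$. The error covariance of $u(t)$ is $\tau^2g(tH)$, where $g(s)=e^{-2s}+(1-e^{-s})^2/s$ and $g(0)=1$. By the Cauchy–Schwarz inequality,

$$(1+s)g(s)=1+\frac1s\Bigl(\int_0^s\xi e^{-\xi}d\xi\Bigr)^2\le\frac54 .$$

The last assertion follows from this and (3.13). □

The comparison of the flow with the best affine estimate, used in the last step, is due to Ali et al. [1], who have a slightly better constant.

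## 4. The Effect of Relaxation on the Noise in the Limit Cycle

In this section $x^0$ and $\bar x$ are fixed, and

$$b=A\bar x+e,\qquad\mathbb Ee=0,\qquad\operatorname{Cov}e=\sigma^2I,\quad\sigma>0.\tag{4.1}$$

For $0<\lambda<\lambda_0$, the matrix $Q$ is a strict contraction of $\mathscr R(A^T)$ into itself, and the limits

$$x_i^*(\lambda)=\lim_{k\to\infty}x^{kM+i},\qquad0\le i<M,$$

exist [4, Lemmas 1 and 2]. We write $x^*(\lambda)=x_0^*(\lambda)$.

**Theorem 2.** *Assume (4.1). Every $x_i^*(\lambda)$ has the same mean as $x_{LS}$. The joint covariance matrix of $(x_0^*(\lambda),\dots,x_{M-1}^*(\lambda))$ is nondecreasing in $\lambda$ on $(0,\lambda_0)$. If $\operatorname{rank}A<m$ and each block has linearly independent rows, then $\mathbb E\|x^*(\lambda)-\bar x\|^2$ is strictly increasing on this interval.*

If $\operatorname{rank}A=m$, the limit cycle is the single point $x_{LS}$ and there is nothing to prove. So let $\operatorname{rank}A<m$. Let the columns of $N$ be an orthonormal basis of $\mathscr N(A^T)$, and put $L_0=N^TLN$ and $D_0=N^TDN$. Since $GN=0$,

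$$L_0+L_0^T=-D_0.\tag{4.2}$$

**Lemma 8.** *For $0<\lambda<\lambda_0$, the vector $y(\lambda)=(\lambda^{-1}I+L_0)^{-1}N^Tb$ is well defined, and*

$$x_i^*(\lambda)=x_{LS}+J_i\,y(\lambda),\tag{4.3}$$

*where the matrices $J_i$ depend on neither $\lambda$ nor $b$. In particular, $J_0=-A^\dagger LN$.*

*Proof.* By (4.2), $\lambda^{-1}I+L_0$ has the positive definite symmetric part $\lambda^{-1}I-D_0/2$, so it is invertible.

Apply Lemma 1 to the cycle starting at $x^*(\lambda)$. This cycle closes, so $A^Tp=0$. Thus $\lambda p=Ny$ for some $y$, and

$$(\lambda^{-1}I+L)Ny=b-Ax^*(\lambda).$$

Multiplying by $N^T$ shows that $y=y(\lambda)$. Multiplying by $A^\dagger$, and using $x^*(\lambda)-x^0\in\mathscr R(A^T)$, gives (4.3) for $i=0$. The other points are $x_i^*(\lambda)=x^*(\lambda)+\sum_{l\le i}A_l^T(Ny)_l$. □

*Proof of Theorem 2.* The vector $N^Tb=N^Te$ has mean zero. It is uncorrelated with $x_{LS}$, because $A^\dagger N=0$. By (4.3), it suffices to show that $\operatorname{Cov}y(\lambda)$ increases. From (4.2),

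$$\sigma^2\bigl(\operatorname{Cov}y(\lambda)\bigr)^{-1}=(\lambda^{-1}I+L_0)^T(\lambda^{-1}I+L_0)=\lambda^{-2}I-\lambda^{-1}D_0+L_0^TL_0 .$$

For $\lambda<\mu<\lambda_0$, the value at $\lambda$ minus the value at $\mu$ is

$$(\lambda^{-1}-\mu^{-1})\bigl((\lambda^{-1}+\mu^{-1})I-D_0\bigr).$$

This is positive definite, since $\|D_0\|\le2/\lambda_0$. Hence $\operatorname{Cov}y(\mu)-\operatorname{Cov}y(\lambda)$ is positive definite.

The mean square error therefore increases strictly unless $J_0=0$. If $J_0=0$, then the nilpotent matrix $L$ maps $\mathscr N(A^T)$ into itself, so $\operatorname{tr}L_0=0$. When the blocks have independent rows, $D_0$ is positive definite, and this contradicts (4.2). □

For Gaussian noise, Theorem 2 also orders the information in the finite iterates. Indeed,

$$x^{kM}-x^0=(I-Q^k)(x^*(\lambda)-x^0),$$

and $I-Q^k$ is invertible on $\mathscr R(A^T)$ for $k\ge1$. Thus each such iterate determines $x^*(\lambda)$, and conversely. For $\lambda<\mu<\lambda_0$, adding independent centred Gaussian noise of covariance $\operatorname{Cov}x^*(\mu)-\operatorname{Cov}x^*(\lambda)$ to $x^*(\lambda)$ produces the distribution of $x^*(\mu)$. So the whole sequence $\{x^{kM}\}$ for the parameter $\mu$ can be simulated, without knowing $\bar x$, from any one iterate $x^{kM}$, $k\ge1$, for the smaller parameter.

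We next determine how large the increase in variance can be. For $\operatorname{rank}A=n$, let $v_1\ge\dots\ge v_n\ge1$ be the eigenvalues of

$$(\operatorname{Cov}x_{LS})^{-1}\operatorname{Cov}x^*(\lambda).$$

**Theorem 3.** *In the classical case, assume (4.1), $\operatorname{rank}A=n<m$ and $0<\lambda<2$. Put $\theta=\lambda/(2-\lambda)$. Then, for $1\le l\le\min(n,m-n)$,*

$$\sum_{j=1}^l\sqrt{v_j-1}\le\theta\sum_{j=1}^l\cot\frac{(2j-1)\pi}{2m}.\tag{4.4}$$

*Moreover,*

$$\prod_{j=1}^nv_j\le\frac{(1+\theta)^m+|1-\theta|^m}2\le\Bigl(1-\frac\lambda2\Bigr)^{-m}.\tag{4.5}$$

*For $m=2n$, a single sequence of systems approaches equality in (4.4) and in the first inequality of (4.5), for all $l$ and $\lambda$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathscr R(A)$, and put $K_0=N^TKN$ and $K_1=U^TKN$. Since $D=I$, we have $LN=(K-\frac12I)N$. Also $\lambda^{-1}-\frac12=(2\theta)^{-1}$. Lemma 8 therefore becomes

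$$U^TAx^*(\lambda)=U^Tb-TN^Tb,\qquad T=2\theta K_1(I+2\theta K_0)^{-1}.$$

Thus the $v_j$ are the eigenvalues of $I+TT^T$. As $K_0$ is skew-symmetric,

$$\sqrt{v_j-1}=s_j(T)\le2\theta s_j(K_1).$$

To prove (4.4) we reduce to rank one, as in the theory of Volterra operators [7]. Choose orthonormal vectors $\xi_j\in\mathscr R(A)$ and $\eta_j\in\mathscr N(A^T)$ with $\xi_j^TK\eta_j=s_j(K_1)$. The vectors $\zeta_j=(\xi_j-\mathrm i\eta_j)/\sqrt2$ are orthonormal, and $\zeta_j^*(\mathrm iK)\zeta_j=s_j(K_1)$. By Ky Fan's maximum principle, $2\sum_{j\le l}s_j(K_1)$ is at most the sum of the $l$ largest eigenvalues of the Hermitian matrix $2\mathrm iK$.

This sum is a convex function of $G$, because $K$ depends linearly on $G$. The matrix $G$ is a convex combination of matrices $gg^T$ with $\|g\|^2=m$. It therefore suffices to bound the sum for $G=gg^T$, and by continuity we may assume that no $g_i$ vanishes.

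For this $G$, the determinant $\det(I+2zK+sG)$ is affine in $s$, and the matrix is triangular at $s=\pm z$. Hence

$$\det(I+2zK)=\tfrac12\prod_i(1+zg_i^2)+\tfrac12\prod_i(1-zg_i^2).\tag{4.6}$$

Putting $z=-\mathrm i/\mu$, we see that the positive eigenvalues $\mu_j$ of $2\mathrm iK$ are the solutions of

$$\sum_i\arctan(g_i^2/\mu_j)=(2j-1)\pi/2,\qquad1\le j\le m/2.$$

By concavity, the left side is at most $m\arctan(1/\mu_j)$. So $\mu_j\le\cot\frac{(2j-1)\pi}{2m}$, with equality when all $g_i=1$. This proves (4.4).

For (4.5), write $I+2\theta K$ in the basis $(U,N)$. The Schur complement of the block $I+2\theta K_0$ is

$$\Sigma=I+2\theta U^TKU+4\theta^2K_1(I+2\theta K_0)^{-1}K_1^T,$$

and its symmetric part is $I+TT^T$. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. Therefore

$$\prod_jv_j\le\det\Sigma=\frac{\det(I+2\theta K)}{\det(I+2\theta K_0)}\le\det(I+2\theta K).$$

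Since $I+2\theta K=(1+\theta)(I+\lambda L-\frac\lambda2AA^T)$ and $\det(I+\lambda L)=1$, we have

$$\det(I+2\theta K)=(1+\theta)^m\det\tfrac12(I+Q).$$

The eigenvalues of $Q$ lie in the closed unit disc, and their product is $(1-\lambda)^m$. For $\alpha,\beta\in[0,1]$ we have $\frac{1+\alpha}2\cdot\frac{1+\beta}2\le\frac{1+\alpha\beta}2$. Applying this repeatedly to the moduli of the eigenvalues gives

$$\det\tfrac12(I+Q)\le\tfrac12(1+|1-\lambda|^m).$$

Now (4.5) follows from $(1+\theta)(1-\lambda)=1-\theta$ and $1+\theta=(1-\lambda/2)^{-1}$.

Finally, let $m=2n$. Take $n$ independent unit rows, followed by the same rows in reverse order. Then $\mathscr R(A)$ and $\mathscr N(A^T)$ consist of the vectors that are even and odd, respectively, under reversal of the coordinates. Reversal anticommutes with $K$, so $K_0=0$ and $U^TKU=0$.

Consequently the numbers $\sqrt{v_j-1}/\theta$ are the $n$ largest eigenvalues of $2\mathrm iK$, and $\prod_jv_j=\det(I+2\theta K)$. Let all the rows tend to one unit vector. Then $G$ tends to the matrix of ones, and (4.6) shows that equality is approached. □

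## 5. Discussion

For rows of arbitrary nonzero length, Kaczmarz's method is (1.2) applied to the system with normalized rows. As in [4], least squares then refers to the Euclidean distances to the hyperplanes. Our assumptions on the noise refer to the same normalized system.

In planar tomography a normalized row has about $\sqrt n$ positive entries of comparable size. Testing on the constant image shows that $\|A\|^2$ is at least of order $m/\sqrt n$. A cycle is therefore a small step only if $\lambda\ll\sqrt n/m$. By contrast, (3.12) bounds the mean square difference per pixel between the iterate and the flow by

$$C\,\frac{\lambda m}n\,\max(\tau^2,\sigma^2t).$$

This requires only $\lambda\ll n/m$, a condition that is unaffected when the image and the data are refined together. Under it, the iterates for all fixed orderings are close to the same regularized solution, in the mean square sense of Corollary 1. The product $k\lambda$ acts as the regularization parameter.

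For the limit the bounds are explicit. If $m=2n$ and $\lambda=1$, the geometric mean of the variance ratios $v_j$ can be arbitrarily close to $2^{2-1/n}$. For $\lambda=0.05$ it is below $1.052$, for every system of that size with full column rank and for every ordering.

Some limitations should be noted. The constant that our proof gives in Theorem 1 is large, so the theorem identifies the scale of $\lambda$ but does not recommend a numerical value. The exceptional directions depend on the system, the ordering, $\lambda$ and $k$, and Proposition 1 shows that they cannot be removed. The ordering and the parameter must be the same in all cycles. Finally, Theorem 2 concerns the limit cycle under the noise model (4.1). It does not assert that the error is monotone in $\lambda$ for an individual right-hand side or after a fixed number of cycles.
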